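\documentclass[11pt]{amsart}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage[colorlinks=true, citecolor=blue, linkcolor=red, urlcolor=magenta]{hyperref}

\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\cP}{\mathcal P}
\newcommand{\cA}{\mathcal A}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cU}{\mathcal U}
\newcommand{\cV}{\mathcal V}
\newcommand{\cW}{\mathcal W}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\mult}{\operatorname{mult}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Pair}[2]{\left\langle #1,#2\right\rangle}

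\title[A sharp Brenier theorem for Gromov--Wasserstein functionals]{A Sharp Multivalued Brenier Theorem for Even-Order Gromov--Wasserstein Functionals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\setlength{\parindent}{0pt}
\setlength{\parskip}{4pt}

\begin{abstract}
We study the structure of optimal couplings for the $(p,q)$-Gromov--Wasserstein problem between probability measures on $\R^{d_x}$ and $\R^{d_y}$, where $d_x\ge d_y$. For even exponents $(p,q)=(2r,2k)$ and an absolutely continuous first marginal, we prove that every optimal coupling is concentrated on the graphs of
\[
2\bigl(k(2r-1)\bigr)^{d_y}
\]
maps. When $d_x=d_y$, this number is attained by smooth densities. Evenness is necessary: for all other $p\ge2$ and $q\ge1$, no finite bound holds in dimension two or more. For M\'emoli's original $(2,1)$ distance, countably many graphs still suffice. The proof combines a second variation along closed polygonal cycles, a sign identity for the polynomial kernel, and a B\'ezout bound that also counts certain non-isolated zeros.
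\end{abstract}

\maketitle

\section{Introduction}

\subsection{Gromov--Wasserstein couplings}

M\'emoli's Gromov--Wasserstein (GW) distance \cite{Memoli} compares two probability measures by searching for the coupling that distorts pairwise distances least. For $p,q\ge1$ and points $z=(x,y)$, $z'=(x',y')$ of $\R^{d_x}\times\R^{d_y}$, put
\[
L(z,z'):=\bigl|\|x-x'\|^q-\|y-y'\|^q\bigr|^p.
\]
The Euclidean $(p,q)$-GW problem is
\begin{equation}\label{eq:GW}
D_{p,q}(\mu,\nu)^p:=\min_{\pi\in\Pi(\mu,\nu)}\iint L(z,z')\,d\pi(z)\,d\pi(z').
\end{equation}
We say that it has \emph{even order} if $(p,q)=(2r,2k)$ for integers $r,k\ge1$.

The statistical behavior of the value of \eqref{eq:GW} is now well understood. Zhang, Goldfeld, Mroueh, and Sriperumbudur \cite{ZhangEtAl} found the empirical rate for $(2,2)$. Paliy \cite{Paliy} obtained the same upper bound for all even orders, by writing the objective as a quadratic form, in general indefinite, in finitely many moments of $\pi$. Leung, Okada, and Wong \cite{LOW} then proved rates for all $p,q\ge1$ that are sharp up to a logarithm. These rates do not distinguish even exponents from the others.

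Much less is known about the minimizer, although it is the minimizer that aligns the two spaces. In quadratic optimal transport, Brenier's theorem \cite{Brenier} says that the optimal coupling lies on the graph of a map whenever $\mu$ has a density. Sturm \cite{Sturm} raised the corresponding question for GW, and answered it for rotationally invariant densities when $(p,q)=(2,2)$. Vayer \cite{Vayer} obtained maps under hypotheses on the optimal coupling itself. The closest result to ours is due to Dumont, Lacombe, and Vialard \cite{DLV}. For $(p,q)=(2,2)$, compact supports, $d_x\ge d_y$, and absolutely continuous $\mu$, they showed that \emph{some} optimal coupling lies on two graphs. They also gave numerical evidence on the line that one graph is not enough. We know of no comparable theorem for any other pair of exponents.

In this paper we determine the number of graphs for the whole even-order family, and the bound holds for \emph{every} optimal coupling. We also show that, among exponents $p\ge2$ and $q\ge1$, the existence of such a bound characterizes this family.

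\subsection{Notation}

The closed Euclidean ball is $B_d(x,\rho)$, the standard basis is $e_1,\dots,e_d$, and the coordinates of a point $y$ are $y^{(1)},\dots,y^{(d)}$. Monomials are written $y^\alpha$. The range of a matrix $J$ is $\ran J$. A solution of a square system $V(y)=\xi$ is \emph{nondegenerate} if $DV(y)$ is invertible.

Probability measures with finite $m$-th moment form $\cP_m(\R^d)$, and $\Pi(\mu,\nu)$ is the set of couplings. For signed measures we write
\[
\Pair{\sigma}{f}:=\int f\,d\sigma,
\qquad
\cQ(\sigma,\sigma'):=\iint L(z,z')\,d\sigma(z)\,d\sigma'(z').
\]
If $\pi=\mu(dx)\pi_x(dy)$ is the disintegration of a finite measure with respect to its first marginal, its \emph{multiplicity} is
\[
\mult(\pi):=\operatorname*{ess\,sup}_{x\sim\mu}\ \#\supp\pi_x.
\]
By the Lusin--Novikov theorem, $\mult(\pi)\le N$ if and only if $\pi$ is concentrated on the graphs of $N$ Borel maps. Likewise, $\pi$ is concentrated on countably many graphs if and only if almost every $\pi_x$ is purely atomic. For even orders we always set
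\[
s:=k(2r-1),\qquad\text{so that}\qquad 2s=q(p-1).
\]

\subsection{Main Results}

The first theorem places no condition on the second marginal beyond a finite moment, and none on the optimal coupling.

\begin{theorem}\label{thm:main}
Let $(p,q)=(2r,2k)$ with integers $r,k\ge1$, and let $d_x\ge d_y\ge1$.
\begin{itemize}[leftmargin=2em]
\item[a.] If $\mu\in\cP_{4kr}(\R^{d_x})$ is absolutely continuous and $\nu\in\cP_{4kr}(\R^{d_y})$, then every minimizer $\pi$ of \eqref{eq:GW} satisfies
\[
\mult(\pi)\le 2\bigl(k(2r-1)\bigr)^{d_y}.
\]
\item[b.] If $d_x=d_y$, there are $\mu,\nu$ with $C_c^\infty$ densities for which every minimizer attains equality.
\end{itemize}
\end{theorem}

The second theorem describes what happens outside the even-order family.

\begin{theorem}\label{thm:other}
Let $d_x=d_y=d\ge2$, and let $p\ge2$ and $q\ge1$ be real numbers that are not both even integers.
\begin{itemize}[leftmargin=2em]
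\item[a.] For every $N$ there are $\mu,\nu$ with $C_c^\infty$ densities for which every minimizer of \eqref{eq:GW} has multiplicity at least $N$.
\item[b.] Suppose that $p=2$ and $q<2$. If $\mu,\nu$ are compactly supported and $\mu$ is absolutely continuous, then every minimizer is concentrated on countably many graphs.
\end{itemize}
\end{theorem}

\begin{remark}
For $r=k=1$, Theorem~\ref{thm:main} extends the two-graph property of \cite{DLV} to all minimizers and confirms its sharpness in every dimension. In $\R^3$, the exact numbers for $(p,q)=(2,4)$, $(4,2)$, and $(4,4)$ are $16$, $54$, and $432$. For compactly supported marginals, weak limit points of empirical optimal couplings are almost surely optimal, so the theorem also describes the objects that plug-in alignment estimates. Both parts of Theorem~\ref{thm:other} apply to the original exponents $(2,1)$.

We do not determine the best bound when $d_y<d_x$. We also do not treat $p<2$, or non-even exponents on the line.
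\end{remark}

\subsection{Proof Strategy}

The proof of Theorem~\ref{thm:main} has five steps.
\begin{enumerate}[label=(\roman*), leftmargin=2.5em]
\item \emph{Linearize.} As in \cite{DLV}, a minimizer is optimal for an ordinary transport cost $c$. If $\phi$ is a dual potential, the partners of a typical point $x$ are zeros of the polynomial map
\[
V_x(y):=\nabla_xc(x,y)-\nabla\phi(x).
\]
When such equations have boundedly many solutions, the conclusion is standard; see \cite{GangboMcCann,Moameni}. Here $c$ depends on the unknown minimizer, and $V_x$ may vanish on a set of positive dimension. This is the main difficulty.

\item \emph{Find displacements that cost nothing.} We show that moving a pair $(x,y)$ in a direction orthogonal to $\ran DV_x(y)$ has no transport cost to second order. If such displacements of several pairs $(x,y_j)$ sum to zero, they form a closed polygon. They can then be carried out without changing either marginal.

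\item \emph{Use the quadratic term.} Optimality makes $\cQ$ positive semidefinite on these perturbations. Although $\cQ$ has both signs in general, we compute its sign when the displacements have vanishing $y$-moments below order $s$. This forces the partners of $x$ to impose independent conditions on vector polynomials of degree less than $s$.

\item \emph{Count zeros.} Independence lets us perturb $V_x$ so that a nondegenerate complex zero appears near every partner simultaneously. Since $V_x$ has degree $s$ in $(y,\|y\|^2)$, B\'ezout's inequality gives at most $2s^{d_y}$ partners.

\item \emph{Attain the bound.} A heavy cluster at the origin forces lighter clusters to be matched in order of radius. Their directions remain free. We use this freedom to make $V_x$ approximate a system with $2s^{d_y}$ real zeros, and then show that all these zeros carry mass.
\end{enumerate}

Section~\ref{sec:prelim} contains the preliminaries. Section~\ref{sec:main} proves Theorem~\ref{thm:main}(a), Section~\ref{sec:lower} proves Theorem~\ref{thm:main}(b), and Section~\ref{sec:other} proves Theorem~\ref{thm:other}. The algebraic statements are proved in Appendices~\ref{app:zeros} and~\ref{app:poly}.

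\section{Background and preliminaries}\label{sec:prelim}

\subsection{Classical optimal transport}

Let $X,Y$ be compact subsets of Euclidean spaces and let $c$ be continuous on $X\times Y$. A finite measure $\gamma$ on $X\times Y$ is \emph{$c$-optimal} if it minimizes $\Pair{\gamma}{c}$ among measures with the same marginals. In that case, Kantorovich duality \cite[Theorem~5.10]{Villani} provides a continuous function $\psi$ on $Y$ such that, with
\begin{equation}\label{eq:slack}
\phi(x):=\min_{y\in Y}\{c(x,y)-\psi(y)\},
\qquad
h(x,y):=c(x,y)-\phi(x)-\psi(y),
\end{equation}
the nonnegative function $h$ vanishes on $\supp\gamma$. In particular,
\begin{equation}\label{eq:monotone}
c(x,y)+c(x',y')\le c(x,y')+c(x',y)
\qquad\text{for }(x,y),(x',y')\in\supp\gamma.
\end{equation}

\subsection{Linearization}

For a coupling $\pi$ of measures with finite moments of order $pq$, define the continuous cost
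\[
c_\pi(z):=\int L(z,z')\,d\pi(z').
\]
The last assertion of the next lemma is well known; see \cite{DLV}.

\begin{lemma}\label{lem:linear}
Let $\pi$ minimize \eqref{eq:GW}. If $\sigma$ is a compactly supported signed measure with zero marginals and $\pi+\sigma\ge0$, then
\begin{equation}\label{eq:optimality}
2\Pair{\sigma}{c_\pi}+\cQ(\sigma,\sigma)\ge0.
\end{equation}
The restriction of $\pi$ to any product of compact sets is $c_\pi$-optimal.
\end{lemma}

\begin{proof}
The left side of \eqref{eq:optimality} is $\cQ(\pi+\sigma,\pi+\sigma)-\cQ(\pi,\pi)$. If $\gamma$ is a restriction as stated and $\gamma'$ has the same marginals, take $\sigma=t(\gamma'-\gamma)$, divide by $t$, and let $t\downarrow0$.
\end{proof}

With $\ell(t):=|t|^p$ and $p\ge2$, we have
\begin{equation}\label{eq:gradient}
\nabla_xL(z,z')=q\,\ell'\bigl(\|x-x'\|^q-\|y-y'\|^q\bigr)\,\|x-x'\|^{q-2}(x-x')
\qquad(x\ne x').
\end{equation}
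For $q>1$, the gradient vanishes at $x=x'$.

\subsection{Semiconcavity and semialgebraic sets}

A function is \emph{locally semiconcave} if on each ball it becomes concave after subtracting a multiple of $\|x\|^2$. We use three standard facts.
\begin{enumerate}[label=(F\arabic*), leftmargin=3em]
\item\label{F:alex} A locally semiconcave function $\phi$ has, at Lebesgue-almost every $x$, a second-order Taylor expansion with symmetric Hessian $\nabla^2\phi(x)$. Moreover,
\[
\nabla\phi(x')=\nabla\phi(x)+\nabla^2\phi(x)(x'-x)+o(\|x'-x\|)
\]
as $x'\to x$ through points of differentiability \cite[Theorem~14.25]{Villani}. We call such $x$ \emph{Alexandrov points}.
\item\label{F:strat} If $F:\R^a\to\R^b$ is polynomial, then $\R^a$ is a finite union of semialgebraic $C^1$ submanifolds $S$ such that $F(S)$ is a $C^1$ submanifold and $F:S\to F(S)$ is a submersion \cite[Section~4]{vdDM}.
\item\label{F:choice} A semialgebraic family of nonempty sets has a semialgebraic, hence Borel, selection \cite[Section~4]{vdDM}.
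\end{enumerate}

\subsection{Polynomial structure of the even-order kernel}\label{sec:poly}

Let $(p,q)=(2r,2k)$, and let $\cV$ be the space of polynomials in $z$ of degree at most $4kr$. Write $L(z,z')=\sum L_{\alpha\beta}z^\alpha (z')^\beta$. As in \cite{ZhangEtAl,Paliy}, we regard $\cQ$ as a symmetric bilinear form on the finite-dimensional dual space $\cV^*$:
\[
\cQ(\tau,\tau')=\sum_{\alpha,\beta}L_{\alpha\beta}\,\tau(z^\alpha)\,\tau'(z^\beta).
\]
On $\R^d$, define
\[
\cA_s:=\operatorname{span}\bigl\{y^\alpha\|y\|^{2j}:|\alpha|+j\le s\bigr\}.
\]
The function $\|y-y'\|^2$ is affine in $(y,\|y\|^2)$. Hence \eqref{eq:gradient} shows that, with $d=d_y$,
\begin{equation}\label{eq:degree}
\nabla_xc_\pi(x,\cdot)\in\cA_s^{d_x}\qquad\text{for every }x.
\end{equation}
The following two lemmas are proved in Appendix~\ref{app:poly}.

\begin{lemma}\label{lem:sign}
Let $y_1,\dots,y_m\in\R^d$ and $u_1,\dots,u_m\in\R^n$ satisfy
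\begin{equation}\label{eq:order}
\sum_jy_j^\alpha u_j=0\quad\text{for all }|\alpha|<s,
\qquad
\sum_jy_j^\alpha u_j\ne0\quad\text{for some }|\alpha|=s.
\end{equation}
Then, for every symmetric positive definite matrix $A$,
\[
(-1)^s\sum_{i,j}\langle u_i,Au_j\rangle\,\|y_i-y_j\|^{2s}>0.
\]
\end{lemma}

\begin{lemma}\label{lem:span}
As $b$ ranges over any nonempty open subset of $\R^d$, the functions $y\mapsto\|y-b\|^{2s}$ span $\cA_s$.
\end{lemma}

\begin{definition}
Let $V:\R^d\to\R^n$ be polynomial. Distinct zeros $y_1,\dots,y_m$ of $V$ are \emph{$s$-independent} if the conditions
\[
u_j\perp\ran DV(y_j)\quad(1\le j\le m),
\qquad
\sum_jy_j^\alpha u_j=0\quad(|\alpha|<s)
\]
imply $u_1=\dots=u_m=0$.
\end{definition}

Nondegenerate zeros are always $s$-independent, but $s$-independent zeros need not be isolated. They nevertheless obey the B\'ezout bound.

\begin{proposition}\label{prop:count}
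Let $n\ge d$ and $V\in\cA_s^n$. Every $s$-independent set of zeros of $V$ has at most $2s^d$ elements.
\end{proposition}

\begin{proof}
See Appendix~\ref{app:zeros}.
\end{proof}

\section{Proof of the main theorem}\label{sec:main}

Let $\mu$ be absolutely continuous, let $\pi$ be a minimizer, and put $c:=c_\pi$. Fix $R$ large enough that the restriction $\gamma$ of $\pi$ to $B_{d_x}(0,R)\times B_{d_y}(0,R)$ is nonzero. By Lemma~\ref{lem:linear}, $\gamma$ is $c$-optimal. Define $\phi$ and $h$ by \eqref{eq:slack} with $Y=B_{d_y}(0,R)$, allowing $x$ to range over all of $\R^{d_x}$.

Write $\gamma=\bar\mu(dx)\gamma_x(dy)$, and note that $\bar\mu\le\mu$. For an integer $m\ge2$, consider the measure
\[
\Lambda(d\omega):=\bar\mu(dx)\,\gamma_x(dy_1)\cdots\gamma_x(dy_m),
\qquad
\omega=(x,y_1,\dots,y_m).
\]
Each of its $(x,y_j)$-marginals is $\gamma$. To prove $\mult(\gamma)<m$, it suffices to show that the tuples with distinct $y_1,\dots,y_m$ form a $\Lambda$-null set.

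\subsection{Second variation along closed cycles}

This subsection applies to arbitrary exponents, provided that for $\gamma$-almost every $(x,y)$ there is a symmetric matrix $H(x,y)$ with
\begin{equation}\label{eq:H}
h(x+v,y)=\tfrac12\langle v,H(x,y)v\rangle+o(\|v\|^2)\qquad(v\to0).
\end{equation}
The matrix $H$ is then positive semidefinite and Borel. Since $h$ is continuous, the closed sets
\[
\Gamma_M:=\bigl\{(x,y)\in\supp\gamma:h(x+v,y)\le M\|v\|^2\text{ whenever }\|v\|\le1\bigr\}
\]
increase to a set of full $\gamma$-measure. On $\Gamma_M$ we have $\|H\|\le2M$. Let $\Omega_M$ be the set of $\omega$ with $(x,y_j)\in\Gamma_M$ for all $j$.

Displacements with zero conditional mean are orthogonal to the Wasserstein tangent space at an absolutely continuous measure; compare \cite{Gigli}. The next lemma carries out such displacements while preserving the marginals exactly.

\begin{lemma}\label{lem:cycles}
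Let $u=(u_1,\dots,u_m)$ be a bounded Borel function of $\omega$, with values in $(\R^{d_x})^m$, which vanishes outside $\Omega_M$. Suppose that
\[
\sum_ju_j=0\quad\text{everywhere},
\qquad
H(x,y_j)u_j=0\quad\Lambda\text{-almost everywhere, for each }j.
\]
For $f\in C^1$, define
\begin{equation}\label{eq:tau}
\tau_\omega(f):=\sum_j\langle u_j(\omega),\nabla_xf(x,y_j)\rangle.
\end{equation}
Then there are signed measures $\sigma_n$ with zero marginals, supported in a common compact set, such that
\[
\Pair{\sigma_n}{f}\longrightarrow\int\tau_\omega(f)\,d\Lambda(\omega)\quad\text{for all }f\in C^1,
\qquad
\liminf_{n\to\infty}\cQ(\sigma_n,\sigma_n)\ge0.
\]
\end{lemma}

\begin{proof}
\textbf{Step 1.} Fix $n$. Choose a Borel function $v$ that takes finitely many values, all in the range of $u$, vanishes wherever $u$ does, and satisfies $\|v-u\|_\infty\le1/n$. In particular, $\sum_jv_j=0$.

Let $t>0$, and consider one level set $E$ of $v$. The $x$-marginal of $\Lambda|_E$ has a density $g$. On $E$, put
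\[
a_j:=t(v_1+\dots+v_j),
\qquad
g_t(x):=\min_{0\le i<m}g(x+a_i),
\qquad
\theta_j(\omega):=\frac{g_t(x-a_{j-1})}{g(x)}.
\]
Here $a_0=a_m=0$. We have $0\le\theta_j\le1$ almost everywhere. Continuity of translations in $L^1$ gives
\[
\int_E(1-\theta_j)\,d\Lambda=\int(g-g_t)\,dx\longrightarrow0\qquad(t\to0).
\]
Having defined $\theta_j$ on every level set, let
\[
\sigma:=\frac1t\sum_{j=1}^m\int\theta_j(\omega)\bigl(\delta_{(x+tv_j,\,y_j)}-\delta_{(x,y_j)}\bigr)\,d\Lambda(\omega).
\]
Its $y$-marginal is zero. The contribution of $E$ to its $x$-marginal has density
\[
\frac1t\sum_{j=1}^m\bigl(g_t(x-a_j)-g_t(x-a_{j-1})\bigr)=0.
\]
Thus both marginals vanish.

\textbf{Step 2.} The negative part of $t\sigma$ is at most $m\gamma$. We may therefore apply \eqref{eq:optimality} to $(t/m)\sigma$. Because the marginals vanish, $\Pair{\sigma}{c}=\Pair{\sigma}{h}$. Using $h\ge0$, $\theta_j\le1$, and $h=0$ on $\supp\gamma$, we obtain
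\[
\cQ(\sigma,\sigma)\ge-\frac{2m}{t^2}\sum_j\int h(x+tv_j,y_j)\,d\Lambda.
\]
Since $v$ vanishes outside $\Omega_M$, dominated convergence applies. As $t\to0$, the right side tends to
\[
-m\sum_j\int\langle v_j,H(x,y_j)v_j\rangle\,d\Lambda
=-m\sum_j\int\langle v_j-u_j,H(x,y_j)(v_j-u_j)\rangle\,d\Lambda
\ge-\frac{2Mm^2}{n^2}.
\]
Choose $t\le1/n$ so small that $\cQ(\sigma,\sigma)\ge-2Mm^2/n^2-1/n$ and $\|1-\theta_j\|_{L^1(\Lambda)}\le1/n$ for all $j$. Call the resulting measure $\sigma_n$. The convergence of $\Pair{\sigma_n}{f}$ follows from the uniform continuity of $\nabla f$ on compact sets.
\end{proof}

\subsection{Degenerate directions of the cost}

For the rest of this section, $(p,q)=(2r,2k)$. Then $c$ is a polynomial, so $\phi$ is locally semiconcave. Set
\[
V_x(y):=\nabla_xc(x,y)-\nabla\phi(x),
\qquad
J(x,y):=D_y\nabla_xc(x,y)=DV_x(y).
\]
If $x$ is an Alexandrov point and $(x,y)\in\supp\gamma$, then $h(\cdot,y)$ attains its minimum value $0$ at $x$. Consequently $V_x(y)=0$, and \eqref{eq:H} holds with
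\[
H(x,y)=\nabla^2_{xx}c(x,y)-\nabla^2\phi(x).
\]

\begin{lemma}\label{lem:flat}
For $\gamma$-almost every $(x,y)$, every $u\perp\ran J(x,y)$ satisfies $H(x,y)u=0$.
\end{lemma}

\begin{proof}
Apply \ref{F:strat} to $F(x,y):=(x,\nabla_xc(x,y))$. For each stratum $S$, let $E_S$ be the set of Alexandrov points $x$ with $(x,\nabla\phi(x))\in F(S)$. Outside a Lebesgue-null set, every $x$ is an Alexandrov point and is a density point of each $E_S$ that contains it.

Take such an $x$, and let $(x,y)\in\supp\gamma$ lie in the stratum $S$. Then $F(x,y)=(x,\nabla\phi(x))$, so $x\in E_S$. Given $v\in\R^{d_x}$, density provides $x_n\in E_S$ with $n(x_n-x)\to v$. By \ref{F:alex}, the vector $(v,\nabla^2\phi(x)v)$ is tangent to $F(S)$ at $F(x,y)$. Since $F|_S$ is a submersion, this vector lies in $\ran DF(x,y)$. Thus, for some $w\in\R^{d_y}$,
\[
\nabla^2\phi(x)v=\nabla^2_{xx}c(x,y)v+J(x,y)w.
\]
Hence $\ran H(x,y)\subset\ran J(x,y)$. The claim follows because $H$ is symmetric and $\bar\mu$ is absolutely continuous.
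\end{proof}

\subsection{Independence of the partners and completion of the proof}

\begin{proposition}\label{prop:independent}
For $\Lambda$-almost every $\omega$ with distinct $y_1,\dots,y_m$, these points are $s$-independent zeros of $V_x$.
\end{proposition}

\begin{proof}
We already know that they are zeros. Suppose that independence fails on a Borel set $\Omega$ of tuples with distinct $y_j$, where $\Lambda(\Omega)>0$. We may assume $\Omega\subset\Omega_M$ for some $M$.

\textbf{Step 1.} For $\omega\in\Omega$, there is a nonzero tuple of vectors $u_j\perp\ran J(x,y_j)$ whose moments $\sum_jy_j^\alpha u_j$ vanish for $|\alpha|<s$. Since the $y_j$ are distinct, polynomial interpolation shows that some moment is nonzero. Let $\alpha$ index a nonzero moment of least degree, and choose $\beta\le\alpha$ with $|\beta|=|\alpha|-s$. Replacing $u_j$ by $y_j^\beta u_j$ preserves orthogonality and gives \eqref{eq:order}.

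Normalize so that $\sum_j\|u_j\|^2=1$. All these conditions are semialgebraic in $(\omega,u)$, so by \ref{F:choice} we may take $u$ Borel in $\omega$. Set $u=0$ outside $\Omega$. The case $\alpha=0$ of \eqref{eq:order} gives $\sum_ju_j=0$, and Lemma~\ref{lem:flat} gives $H(x,y_j)u_j=0$ almost everywhere.

\textbf{Step 2.} Regard $\tau_\omega$ from \eqref{eq:tau} as an element of $\cV^*$, and consider the subspace
\[
\cW:=\Bigl\{\int a(\omega)\tau_\omega\,d\Lambda(\omega):a\text{ bounded, real, and Borel}\Bigr\}\subset\cV^*.
\]
Lemma~\ref{lem:cycles} applies to $au$ for every such $a$. Since $\cQ$ is continuous on $\cV^*$, it is positive semidefinite on $\cW$.

If $f\in\cV$ is annihilated by $\cW$, then $\tau_\omega(f)=0$ almost everywhere. Applying this to a basis of the annihilator shows that $\tau_\omega\in\cW$ almost everywhere. After removing a null set, we may assume that this holds for every $\omega\in\Omega$.

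\textbf{Step 3.} The binomial theorem gives
\[
L(z,z')=\|y-y'\|^{pq}-p\|x-x'\|^q\|y-y'\|^{2s}
+\sum_{l=2}^p(-1)^l\binom pl\|x-x'\|^{ql}\|y-y'\|^{q(p-l)}.
\]
Let $\omega,\omega'\in\Omega$, and write $x-x'=\rho e$ with $\rho\ge0$ and $\|e\|=1$. Differentiating once in $x$ and once in $x'$ yields
\begin{equation}\label{eq:local}
\cQ(\tau_\omega,\tau_{\omega'})
=pq\,\rho^{q-2}\sum_{i,j}\langle u_i(\omega),A_eu_j(\omega')\rangle\,\|y_i-y_j'\|^{2s}+O(\rho^{2q-2}).
\end{equation}
Here $A_e:=I+(q-2)ee^\top$ is positive definite, $\rho^0:=1$, and the error is uniform.

If $k=1$, then $q=2$ and $s=2r-1$ is odd. Taking $\omega'=\omega$ and applying Lemma~\ref{lem:sign} gives $\cQ(\tau_\omega,\tau_\omega)<0$. This contradicts Step 2.

If $k\ge2$, then \eqref{eq:local} gives $\cQ(\tau_\omega,\tau_\omega)=0$. The Cauchy--Schwarz inequality on $\cW$ therefore gives
\[
\cQ(\tau_\omega,\tau_{\omega'})=0\qquad\text{for all }\omega,\omega'\in\Omega.
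\]
Since $\bar\mu$ has no atoms, $\Omega$ contains uncountably many tuples with pairwise different $x$-coordinates. An uncountable subset of Euclidean space contains one of its accumulation points. Hence there are $\omega_n,\omega\in\Omega$ with
\[
(\omega_n,u(\omega_n))\to(\omega,u(\omega)),\qquad x_n\ne x.
\]
Pass to a subsequence along which $(x-x_n)/\|x-x_n\|$ converges to a unit vector $e$. Dividing \eqref{eq:local} by $\rho^{q-2}$ and taking the limit, we find
\[
\sum_{i,j}\langle u_i(\omega),A_eu_j(\omega)\rangle\,\|y_i-y_j\|^{2s}=0.
\]
This contradicts Lemma~\ref{lem:sign}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Take $m=2s^{d_y}+1$. By \eqref{eq:degree}, $V_x\in\cA_s^{d_x}$. Propositions~\ref{prop:count} and~\ref{prop:independent} show that the tuples with distinct $y_1,\dots,y_m$ are $\Lambda$-null. Thus $\mult(\gamma)\le2s^{d_y}$. Letting $R\to\infty$ through the integers gives the same bound for $\pi$.
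\end{proof}

\section{Lower bound}\label{sec:lower}

From now on, $d_x=d_y=d$. The first two lemmas of this section will also be used for non-even exponents.

\subsection{Matching clusters by radius}

A list of pairs $(X_i,Y_i)_{i=0}^n$ of compact subsets of $B_d(0,R)$ is a \emph{chain with gap $g>0$} if, whenever $i<j$,
\[
\max_{x\in X_i}\|x\|+g\le\min_{x\in X_j}\|x\|,
\qquad
\max_{y\in Y_i}\|y\|+g\le\min_{y\in Y_j}\|y\|.
\]
We control the matching of a chain by placing most of the mass near the origin. A heavy atom is also used in the lower bound of \cite{LOW}.

\begin{lemma}\label{lem:chain}
Let $p>1$ and $q\ge1$. There is $\delta_0=\delta_0(p,q,R,g)>0$ with the following property. Suppose that $(X_i,Y_i)$ is a chain with gap $g$, that $\mu(X_i)=\nu(Y_i)$ for all $i$, that these masses sum to one, and that
\[
\int\|x\|\,d\mu+\int\|y\|\,d\nu\le\delta_0.
\]
Then every minimizer of \eqref{eq:GW} is concentrated on $\bigcup_iX_i\times Y_i$.
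\end{lemma}

\begin{proof}
Put $c_0(x,y):=\ell(\|x\|^q-\|y\|^q)$. Since $L$ is Lipschitz on bounded sets, every coupling $\pi$ satisfies $|c_\pi-c_0|\le C\delta_0$ on $B_d(0,R)^2$, where $C=C(p,q,R)$. By strict convexity of $\ell$ and compactness, there is $\kappa=\kappa(p,q,R,g)>0$ such that
\[
c_0(x,y)+c_0(x',y')\ge c_0(x,y')+c_0(x',y)+\kappa
\]
for all points of $B_d(0,R)$ with $\|x\|+g\le\|x'\|$ and $\|y'\|+g\le\|y\|$. Choose $\delta_0$ with $4C\delta_0<\kappa$.

Suppose that a minimizer $\pi$ charges $X_i\times Y_j$ with $i\ne j$. Let $X^-,Y^-$ be the unions of the sets with index at most $\min\{i,j\}$, and let $X^+,Y^+$ be the unions of the others. Since $\mu(X^-)=\nu(Y^-)$, we have
\[
\pi(X^-\times Y^+)=\pi(X^+\times Y^-)>0.
\]
Taking a point of $\supp\pi$ in each product contradicts \eqref{eq:monotone} for $c_\pi$.
\end{proof}

\subsection{From multiple zeros to split mass}

Multiple solutions of the first-order equation need not all carry mass. The next lemma shows that they do when the source is small. Its proof uses the method of sliding paraboloids from elliptic regularity; see, for instance, \cite{Savin}.

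\begin{lemma}\label{lem:split}
Let $Y\subset\R^d$ be compact, and let $V:Y\to\R^d$. Suppose that $V(y)=\xi_0$ has $N$ nondegenerate solutions in the interior of $Y$. Then there is $\eta>0$ with the following property.

Let $X=B_d(x_*,\eps)$, and let $c$ be continuous on $X\times Y$ and differentiable in $x$. Suppose that $\nabla_xc$ is $K$-Lipschitz on $X\times Y$, where $K>0$, and that
\[
2K\eps\le\eta,
\qquad
\sup_{X\times Y}\|\nabla_xc(x,y)-V(y)\|\le\eta.
\]
If $\gamma$ is $c$-optimal on $X\times Y$ and its second marginal has a positive density on the interior of $Y$, then $\mult(\gamma)\ge N$.
\end{lemma}

\begin{proof}
\textbf{Step 1.} Let $y_1,\dots,y_N$ be the solutions, and put $J_j:=DV(y_j)$. Choose $\rho>0$ so that the balls $D_j:=B_d(y_j,\rho)$ are disjoint, lie in the interior of $Y$, and satisfy
\[
\|J_j^{-1}(V(y)-\xi_0)-(y-y_j)\|\le\rho/2\qquad(y\in D_j).
\]
Choose $\eta$ with $3\eta\|J_j^{-1}\|\le\rho/2$ for all $j$. If $W$ is continuous and within $3\eta$ of $V$, then $y\mapsto y-J_j^{-1}(W(y)-\xi_0)$ maps $D_j$ into itself. By Brouwer's theorem, $W$ takes the value $\xi_0$ in each $D_j$.

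\textbf{Step 2.} Let $\phi$ be the potential of $\gamma$ from \eqref{eq:slack}. For $\xi\in B_d(\xi_0,\eta)$, choose a minimizer $S(\xi)\in X$ of
\[
x\longmapsto-\phi(x)+\langle\xi,x\rangle-K\|x-x_*\|^2,
\]
and put $\zeta(\xi):=\xi-2K(S(\xi)-x_*)$. Minimality says that
\begin{equation}\label{eq:touch}
\phi(S(\xi))-\phi(x)+\langle\zeta(\xi),x-S(\xi)\rangle\ge K\|x-S(\xi)\|^2\qquad(x\in X).
\end{equation}
Use \eqref{eq:touch} for $\xi$ at $x=S(\xi')$ and for $\xi'$ at $x=S(\xi)$, and add. This gives the first inequality below, and the second follows from the definition of $\zeta$:
\begin{equation}\label{eq:lip}
2K\|S(\xi)-S(\xi')\|\le\|\zeta(\xi)-\zeta(\xi')\|,
\qquad
\|\xi-\xi'\|\le2\|\zeta(\xi)-\zeta(\xi')\|.
\end{equation}

We have $\|\zeta(\xi)-\xi_0\|\le2\eta$. Step 1, applied to $W=\nabla_xc(S(\xi),\cdot)-\zeta(\xi)+\xi_0$, gives points $T_j(\xi)\in D_j$ with
\[
\nabla_xc(S(\xi),T_j(\xi))=\zeta(\xi).
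\]
By \eqref{eq:touch} and the Lipschitz bound on $\nabla_xc$, the function $c(\cdot,T_j(\xi))-\phi$ at $x$ exceeds its value at $S(\xi)$ by at least $\frac K2\|x-S(\xi)\|^2$. Therefore
\begin{equation}\label{eq:unique}
(x,T_j(\xi))\in\supp\gamma\quad\Longrightarrow\quad x=S(\xi).
\end{equation}
The same Lipschitz bound gives
\[
\|\zeta(\xi)-\zeta(\xi')\|\le K\|S(\xi)-S(\xi')\|+K\|T_j(\xi)-T_j(\xi')\|.
\]
Together with \eqref{eq:lip}, this yields $\|\xi-\xi'\|\le4K\|T_j(\xi)-T_j(\xi')\|$. Thus $T_j$ has a Lipschitz inverse on its image.

\textbf{Step 3.} Suppose that $\mult(\gamma)<N$. For almost every $x$, the measure $\gamma_x$ then vanishes on some $D_j$. Hence $X$ is a union of Borel sets $E_1,\dots,E_N$ with $\gamma(E_j\times D_j)=0$.

By the assumption on the second marginal, Lebesgue-almost every $y\in D_j$ has a partner $x\notin E_j$ with $(x,y)\in\supp\gamma$. By \eqref{eq:unique}, the set $T_j(S^{-1}(E_j))$ is Lebesgue-null. Its Lipschitz image $S^{-1}(E_j)$ is null as well. This is impossible, because these $N$ sets cover $B_d(\xi_0,\eta)$.
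\end{proof}

\subsection{The extremal pair}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
\textbf{Step 1.} Define $F\in\cA_s^d$ by
\[
F_i(y):=\prod_{l=1}^s\bigl(y^{(i)}-l\bigr)\quad(i<d),
\qquad
F_d(y):=\prod_{l=1}^s\bigl(\|y\|^2-ds^2-l\bigr).
\]
There are $s^{d-1}$ choices for the first $d-1$ coordinates of a zero, and then $2s$ nonzero choices for the last. At each zero, the Jacobian is triangular with nonzero diagonal. Thus $F$ has $2s^d$ nondegenerate real zeros. Let $Y_0$ be a closed ball about the origin that contains them in its interior.

By Lemma~\ref{lem:span}, we can write
\[
F(y)=\sum_{i=1}^nv_i\|y-b_i\|^{2s},\qquad v_i\in\R^d,\quad b_i\notin Y_0.
\]
Nondegenerate zeros persist under small $C^1$ perturbations. After perturbing $F$ and reordering, we may therefore assume that all $v_i\ne0$ and $\|b_1\|<\dots<\|b_n\|$. For $t>0$, put
\[
a_i:=t\|b_i\|\frac{v_i}{\|v_i\|},
\qquad
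w_i:=\frac{\|v_i\|}{pq\|a_i\|^{q-1}}.
\]
Since $p-1$ is odd, \eqref{eq:gradient} gives
\[
F^t(y):=\sum_iw_i\nabla_xL\bigl((0,y),(a_i,b_i)\bigr)
=\sum_iv_i\bigl(\|y-b_i\|^q-t^q\|b_i\|^q\bigr)^{p-1}.
\]
As $t\to0$, this converges to $F$ in $C^1(Y_0)$. Fix $t$ so that $F^t$ has $2s^d$ nondegenerate zeros in the interior of $Y_0$.

\textbf{Step 2.} Set $X_0:=B_d(0,\eps)$, and for $i\ge1$ set $X_i:=B_d(a_i,\eps)$ and $Y_i:=B_d(b_i,\eps)$. For small $\eps$, these pairs form a chain, with $R$ and $g$ independent of $\eps$. Let $\delta_0$ be given by Lemma~\ref{lem:chain}. Fix $\lambda>0$ so small that
\[
m_0:=1-\lambda\sum_iw_i>0,
\qquad
\lambda\sum_iw_i(\|a_i\|+\|b_i\|)<\delta_0.
\]
We build $\mu_\eps$ and $\nu_\eps$ from smooth bumps. For $i\ge1$, they give mass $\lambda w_i$ to $X_i$ and $Y_i$, respectively. The measure $\mu_\eps$ gives mass $m_0$ to $X_0$. On $Y_0$, the measure $\nu_\eps$ is the sum of a bump of mass $m_0-\eps$ in $B_d(0,\eps)$ and a bump of mass $\eps$ that is positive throughout the interior of $Y_0$.

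For small $\eps$, Lemma~\ref{lem:chain} shows that every minimizer $\pi$ is concentrated on $\bigcup_iX_i\times Y_i$. As $\eps\to0$, its moments therefore converge, uniformly over minimizers, to those of the measure $\pi_0$ with mass $m_0$ at $(0,0)$ and mass $\lambda w_i$ at $(a_i,b_i)$. Hence $c_\pi\to c_{\pi_0}$ in $C^2$ on bounded sets. The atom at the origin contributes nothing to the gradient at $x=0$, so
\[
\nabla_xc_{\pi_0}(0,y)=\lambda F^t(y).
\]
For small $\eps$, Lemma~\ref{lem:split} now applies to the restriction of $\pi$ to $X_0\times Y_0$, with $V=\lambda F^t$ and $x_*=\xi_0=0$. It gives $\mult(\pi)\ge2s^d$. Part (a) gives equality.
\end{proof}

\section{Other exponents}\label{sec:other}

\subsection{Unbounded multiplicity}

Outside the even-order family, an infinite-dimensional space of functions takes the place of $\cA_s$. Since $L$ may be singular at $x=x'$, we now split mass at a point away from the heavy cluster.

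\begin{proof}[Proof of Theorem~\ref{thm:other}(a)]
\textbf{Step 1.} Since $p\ge2$, the function $\ell'$ is $C^1$, and $\ell''$ is positive away from zero. Put
\[
f_b(y):=\ell'(1-\|y-b\|^q),
\]
and let $Z$ be the circle of radius $2$ about the origin in the $(e_1,e_2)$-plane. The restrictions $f_b|_Z$, for $b\in Z$, are the rotations of
\[
f(\theta)=\ell'\bigl(1-|4\sin(\theta/2)|^q\bigr).
\]
This function is not $C^\infty$. Indeed, if $p$ is not even, then $\ell'$ is not smooth at zero, and its argument has a simple zero. If $p$ is even, then $q$ is not, so the argument is not smooth at $\theta=0$, while $\ell'$ is a smooth diffeomorphism near $1$.

It follows that $f$ has infinitely many nonzero Fourier coefficients, so its rotations span an infinite-dimensional space. Choose $N+1$ points of $Z$ whose evaluation functionals are linearly independent on this space. Some finite linear combination $G_1$ of the functions $f_b$, $b\in Z$, takes the values $\pm1$ alternately at these points, listed in order along $Z$. It then takes each value in $(-1,1)$ at least $N$ times on $Z$. By Sard's theorem, one such value is taken at $N$ points that differ from all the centers $b$ used, and at which the derivative of $G_1$ along $Z$ is nonzero.

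For $2\le i\le d-1$, put $G_i:=f_{2e_{i+1}}$. Define
\[
G:=(G_1,\dots,G_{d-1}),\qquad \Phi:=(G,\,qf_0).
\]
The last $d-1$ components of $\Phi$ are constant on $Z$. At $y\in Z$, their gradients are nonzero multiples of $y-2e_3,\dots,y-2e_d$ and $y$, which span the normal space of $Z$. Hence an equation $\Phi(y)=\xi_1$ has $N$ nondegenerate solutions on $Z$.

\textbf{Step 2.} Write $G=\sum_{i=1}^nv_if_{b_i}$, with $\|b_i\|=2$ and nonzero $v_i\in\R^{d-1}=e_d^\perp$. Set
\[
x_*:=e_d,
\qquad
a_i:=\frac12e_d-\frac{\sqrt3}2\frac{v_i}{\|v_i\|},
\qquad
w_i:=\frac{2\|v_i\|}{\sqrt3\,q}.
\]
Then $\|a_i\|=\|x_*-a_i\|=1$. By \eqref{eq:gradient}, $G$ consists of the first $d-1$ components of
\begin{equation}\label{eq:field}
\sum_iw_i\nabla_xL\bigl((x_*,y),(a_i,b_i)\bigr).
\end{equation}
Replace $(a_i,b_i)$ by $(t_ia_i,t_ib_i)$, where $1<t_1<\dots<t_n$, and write the new field \eqref{eq:field} as $(\widetilde G,\widetilde g)$. If the $t_i$ are close enough to $1$, the equation $(\widetilde G,qf_0)=\xi_1$ still has $N$ nondegenerate solutions. Its last component forces them to have norm $2$.

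Fix $g>0$ so small that, with $Y_*:=\{y:2-g\le\|y\|\le2+g\}$, the pairs
\[
\bigl(B_d(0,\eps),B_d(0,\eps)\bigr),
\quad
\bigl(B_d(x_*,\eps),Y_*\bigr),
\quad
\bigl(B_d(a_i,\eps),B_d(b_i,\eps)\bigr)\quad(1\le i\le n)
\]
form a chain with gap $g$ for all small $\eps$.

Let $\pi_0$ be the probability measure with weights proportional to $1$ at $(0,0)$ and to $\lambda w_i$ at $(a_i,b_i)$. Then $V:=\nabla_xc_{\pi_0}(x_*,\cdot)$ equals
\[
\bigl(\widetilde G,\ qf_0+\lambda\widetilde g\bigr)
\]
multiplied by a constant invertible diagonal matrix. Fix $\lambda>0$ so small that some equation $V=\xi_0$ has $N$ nondegenerate solutions in the interior of $Y_*$, and so that the marginals of $\pi_0$ satisfy the moment bound of Lemma~\ref{lem:chain} strictly.

\textbf{Step 3.} Construct $\mu_\eps$ and $\nu_\eps$ as follows. Replace each atom of the marginals of $\pi_0$ by a smooth bump of radius $\eps$, and multiply all masses by $1-\eps^d$. Add to $\mu_\eps$ a smooth bump of mass $\eps^d$ on $X_*:=B_d(x_*,\eps)$, with density bounded independently of $\eps$. Add to $\nu_\eps$ a smooth bump of the same mass, supported in $Y_*$ and positive in its interior. For small $\eps$, every minimizer $\pi$ matches the sets of the chain, by Lemma~\ref{lem:chain}.

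On bounded sets, \eqref{eq:gradient} is bounded, and it is uniformly continuous away from $x=x'$. Therefore, uniformly over minimizers,
\[
\sup_{X_*\times Y_*}\|\nabla_xc_\pi(x,y)-V(y)\|\longrightarrow0\qquad(\eps\to0).
\]
It remains to bound the Lipschitz constant of $\nabla_xc_\pi$. The factor involving $\ell'$ in \eqref{eq:gradient} is bounded and Lipschitz. The map $\chi(v):=\|v\|^{q-2}v$ is bounded on bounded sets, where it satisfies
\[
\|\chi(v)-\chi(v')\|\le C\|v-v'\|/\|v\|.
\]
This follows from the mean value theorem if $\|v-v'\|\le\|v\|/2$, and from boundedness otherwise. Thus the Lipschitz constant of $\nabla_xc_\pi$ on $X_*\times Y_*$ is at most
\[
C\Bigl(1+\sup_{x\in X_*}\int\|x-x'\|^{-1}\,d\mu_\eps(x')\Bigr).
\]
This is bounded independently of $\eps$, since $d\ge2$ and the density of $\mu_\eps$ is uniformly bounded near $x_*$. For small $\eps$, Lemma~\ref{lem:split} applied on $X_*\times Y_*$ gives $\mult(\pi)\ge N$.
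\end{proof}

\subsection{Countably many graphs}

\begin{proof}[Proof of Theorem~\ref{thm:other}(b)]
We use the notation of Section~\ref{sec:main}, with $R$ so large that $\gamma=\pi$.

\textbf{Step 1.} We first verify \eqref{eq:H}. Since $p=2$,
\begin{equation}\label{eq:c2}
c(x,y)=\int\|x-x'\|^{2q}\,d\mu(x')-2\int\|x-x'\|^q\|y-y'\|^q\,d\pi(z')+\int\|y-y'\|^{2q}\,d\nu(y').
\end{equation}
The first term is $C^2$ and the second, with its sign, is concave in $x$. Hence $\phi$ is locally semiconcave. By Fubini's theorem and $d\ge2$, the integral $\int\|x-x'\|^{q-2}d\mu(x')$ is finite for Lebesgue-almost every $x$. For $1\le q<2$ and $v\ne0$, considering the cases $\|w\|\le\|v\|/2$ and $\|w\|>\|v\|/2$ gives
\[
\bigl|\|v+w\|^q-\|v\|^q-q\|v\|^{q-2}\langle v,w\rangle\bigr|\le C\|v\|^{q-2}\|w\|^2.
\]
By dominated convergence, at each such $x$ every function $c(\cdot,y)$ has a second-order expansion. Together with \ref{F:alex} and the minimality of $h$ on $\supp\pi$, this proves \eqref{eq:H}.

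\textbf{Step 2.} We show that the restriction of $\pi$ to $\{\det H=0\}$ has multiplicity at most $d$. Otherwise, take $m=d+1$. There is a set $\Omega\subset\Omega_M$ of positive $\Lambda$-measure, for some $M$, on which the $y_j$ are distinct and every $H(x,y_j)$ is singular. Any $d+1$ vectors in $\R^d$ are linearly dependent, so on $\Omega$ we can choose
\[
u_j\in\ker H(x,y_j),\qquad\sum_ju_j=0,\qquad\sum_j\|u_j\|^2=1.
\]
Applying \ref{F:choice} with the matrices as parameters makes this choice Borel. Put $u=0$ outside $\Omega$.

For $0<q<2$, the function $\|v\|^q$ is a positive multiple of $\int(1-\cos\langle v,\xi\rangle)\|\xi\|^{-d-q}d\xi$. It follows that every compactly supported $\sigma$ with zero marginals satisfies
\[
\cQ(\sigma,\sigma)=-C\iint\frac{|\widehat\sigma(\xi,\zeta)|^2}{\|\xi\|^{d+q}\|\zeta\|^{d+q}}\,d\xi\,d\zeta,
\]
where $C>0$ and $\widehat\sigma$ is the Fourier transform. This is the identity underlying distance covariance \cite{SRB}. Apply Lemma~\ref{lem:cycles} to $au$, where $a$ is any bounded real Borel function. Fatou's lemma and continuity in $(\xi,\zeta)$ give
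\[
\int a(\omega)\sum_j\langle u_j,\xi\rangle\,e^{\mathrm i\langle\xi,x\rangle+\mathrm i\langle\zeta,y_j\rangle}\,d\Lambda(\omega)=0
\qquad\text{for all }\xi,\zeta.
\]
Since $a$ is arbitrary, for almost every $\omega$ we have $\sum_j\langle u_j,\xi\rangle e^{\mathrm i\langle\zeta,y_j\rangle}=0$ for all rational $\xi,\zeta$, and hence for all $\xi,\zeta$. Distinct characters are linearly independent. Thus $u=0$ almost everywhere on $\Omega$, a contradiction.

\textbf{Step 3.} The points of $\supp\pi$ where $H$ is positive definite are covered by the compact sets
\[
\Sigma_n:=\bigl\{(x,y)\in\supp\pi:h(x+v,y)\ge\|v\|^2/n\text{ whenever }\|v\|\le1/n\bigr\}.
\]
If $(x,y),(x',y')\in\Sigma_n$ and $\|x-x'\|\le1/n$, then \eqref{eq:c2} gives
\[
\frac2n\|x-x'\|^2\le h(x',y)+h(x,y')
=c(x',y)+c(x,y')-c(x,y)-c(x',y')
\le C\|x-x'\|\,\|y-y'\|.
\]
So $\Sigma_n$ is a finite union of compact sets on which $x$ is a Lipschitz function of $y$. By the area formula, almost every point of $\R^d$ has finitely many preimages under a Lipschitz map defined on a compact subset of $\R^d$. Hence $\bigcup_n\Sigma_n$ has a countable section over $\mu$-almost every $x$. Together with Step 2, this shows that almost every $\pi_x$ is purely atomic.
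\end{proof}

\appendix

\section{Counting independent zeros}\label{app:zeros}

We use two facts from complex algebraic geometry. By B\'ezout's inequality, a square polynomial system has at most as many isolated complex zeros as the product of its degrees \cite[Example~12.3.1]{Fulton}. By Chevalley's theorem, projections of constructible sets are constructible \cite[Theorem~3.16]{Harris}.

\begin{proof}[Proof of Proposition~\ref{prop:count}]
Let $y_1,\dots,y_m$ be $s$-independent zeros of $V$. They remain so if we discard the last $n-d$ components of $V$, since vectors $u_j$ for the smaller system can be padded with zeros. We may thus assume $n=d$.

Put $J_j:=DV(y_j)$, and let $P_j$ be the orthogonal projection onto $(\ran J_j)^\perp$. By duality, $s$-independence says that
\begin{equation}\label{eq:interpolation}
U\longmapsto\bigl(P_jU(y_j)\bigr)_{j=1}^m
\end{equation}
maps the vector polynomials of degree less than $s$ onto $\prod_j\ran P_j$.

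\textbf{Step 1.} Extend all polynomials and matrices to $\CC^d$, reading $\|y\|^2$ as $\sum_i(y^{(i)})^2$. Let
\[
\cU:=\bigl\{U\in(\cA_s\otimes\CC)^d:P_jU(y_j)=0\text{ for all }j\bigr\}.
\]
For $U\in\cU$, define
\[
G_j^U(\eps,w):=\bigl(\eps^{-1}(I-P_j)+\eps^{-2}P_j\bigr)\,(V+\eps U)(y_j+\eps w).
\]
Since $V(y_j)=0$, $P_jJ_j=0$, and $P_jU(y_j)=0$, this is a polynomial in $(\eps,w)$. At $\eps=0$ it equals
\[
G_j^U(0,w)=J_jw+U(y_j)+P_j\Bigl(\tfrac12D^2V(y_j)[w,w]+DU(y_j)w\Bigr).
\]
Let $\cU_j$ be the set of $U\in\cU$ for which $G_j^U(0,\cdot)$ has a nondegenerate complex zero. It is open in the Euclidean topology by the implicit function theorem, and constructible by Chevalley's theorem.

\textbf{Step 2.} We show that $\cU_j$ is nonempty. The spaces $\ker J_j$ and $\ran P_j$ have the same dimension, so there is a real matrix $A$ for which $J_j+P_jA$ is invertible. Applying the surjectivity of \eqref{eq:interpolation} column by column, we find a matrix polynomial $M$ of degree less than $s$ with
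\[
P_jM(y_j)=P_jA,
\qquad
P_iM(y_i)=0\quad(i\ne j).
\]
Then $U(y):=M(y)(y-y_j)$ has degree at most $s$ and belongs to $\cU$. It satisfies $U(y_j)=0$ and $DU(y_j)=M(y_j)$. Hence $w=0$ is a zero of $G_j^U(0,\cdot)$ with Jacobian $J_j+P_jA$, and $U\in\cU_j$.

\textbf{Step 3.} A constructible subset of a complex vector space with nonempty Euclidean interior contains a nonempty Zariski-open set. Therefore some $U$ lies in every $\cU_j$. For small $\eps\ne0$, the implicit function theorem gives a nondegenerate zero $w_j(\eps)=O(1)$ of each $G_j^U(\eps,\cdot)$. The points $y_j+\eps w_j(\eps)$ are then $m$ distinct nondegenerate zeros of $V+\eps U$.

Introduce a variable $t$ and the equation $t=\sum_i(y^{(i)})^2$. Each component of $V+\eps U$ becomes a polynomial of degree at most $s$ in $(y,t)$. The resulting system in $\CC^{d+1}$ has degrees at most $s,\dots,s,2$ and at least $m$ isolated zeros. B\'ezout's inequality gives $m\le2s^d$.
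\end{proof}

\section{Polynomial identities}\label{app:poly}

\begin{proof}[Proof of Lemma~\ref{lem:sign}]
By rotation invariance, $\|y\|^{2s}=C\int_{S^{d-1}}\langle y,\theta\rangle^{2s}d\theta$ for some $C>0$. Put
\[
M_l(\theta):=\sum_j\langle y_j,\theta\rangle^lu_j.
\]
By \eqref{eq:order}, $M_l=0$ for $l<s$, and $M_s$ is a nonzero homogeneous polynomial. The binomial theorem gives
\begin{align*}
\sum_{i,j}\langle u_i,Au_j\rangle\|y_i-y_j\|^{2s}
&=C\sum_{l=0}^{2s}(-1)^l\binom{2s}l\int\langle M_{2s-l},AM_l\rangle\,d\theta\\
&=(-1)^sC\binom{2s}s\int\langle M_s,AM_s\rangle\,d\theta.
\end{align*}
The last integral is positive.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:span}]
The span $\mathcal S$ is contained in $\cA_s$. A linear functional that annihilates $\|y-b\|^{2s}$ for $b$ in an open set does so for every $b$, since its value is a polynomial in $b$. Thus $\mathcal S$ is the span of all translates of $\|y\|^{2s}$, and is closed under differentiation.

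We prove by induction on $|\alpha|$ that $y^\alpha\|y\|^{2j}\in\mathcal S$ whenever $|\alpha|+j\le s$. For $\alpha=0$, this follows from
\[
\Delta\|y\|^{2j}=2j(2j+d-2)\|y\|^{2j-2}\qquad(j\ge1).
\]
For the inductive step, let $|\alpha|+1+j\le s$ and use
\[
2(j+1)\,y^{\alpha+e_i}\|y\|^{2j}
=\partial_i\bigl(y^\alpha\|y\|^{2(j+1)}\bigr)-\alpha_i\,y^{\alpha-e_i}\|y\|^{2(j+1)}.
\]
Both terms on the right belong to $\mathcal S$.
\end{proof}

\end{document}
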